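# Short proofs of the limit distributions of survival estimators for current duration data under stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** When incidence is stationary and a cross-sectional sample has no follow-up, the survival function of interest is $S_0(x)=f_0(x)/f_0(0)$, where $f_0$ is the bounded decreasing density of the observations. Chan, Ling and Yam (2023) found the limit distributions of four estimators of $S_0(x_0)$, at an interior point where $S_0$ has a negative derivative and under smoothness conditions at $0$ and $x_0$. We reprove these results under the same or weaker conditions. As in their paper, three classical one-dimensional limit theorems are taken as known. Our derivation of the joint limits needs no strong approximation and no argmax theorem. For the three unsmoothed estimators, it conditions on the sample censored at a fixed point. For the smoothed estimator, it uses a local Kiefer–Wolfowitz bound, valid where $f_0$ decreases at least at a linear rate, which we obtain by shifting a tangent line.

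**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic independence, current duration data, Grenander estimator, Kiefer–Wolfowitz-type result.

## 1. Introduction

A survey without follow-up can record how long a subject has been in a given state, but not when that state ends. Studies of time to pregnancy are a standard example [9]. Suppose that the full duration has survival function $S_0$ and finite mean $\mu$, and that incidence is stationary. The elapsed durations $X_1,\dots,X_n$ are then modelled as a random sample from the decreasing density $f_0=S_0/\mu$, so that

$$S_0(x)=f_0(x)/f_0(0),\qquad \mu=1/f_0(0). \tag{1.1}$$

Write $F_0$ for the distribution function of the $X_i$, $\mathbb F_n$ for the empirical distribution function, and $\hat F_n$ for its least concave majorant (LCM) on $[0,\infty)$. The left derivative $\hat f_n$ of $\hat F_n$ is the Grenander estimator [7].

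The numerator and the denominator in (1.1) were first studied separately. The limit law of $\hat f_n(x_0)$ at an interior point is due to [14]. At $0$ the estimator is inconsistent [18]. Consistent replacements include a penalized estimator [18], the value of $\hat f_n$ near $0$ [11], and histogram and kernel estimators [8]. Chan, Ling and Yam [3] showed that, for each of these four choices, the estimators of the numerator and the denominator are asymptotically independent. This gives their main result, the limit law of the ratio. Their proofs use the Hungarian approximation and, in the unsmoothed cases, the switch relation and an argmax theorem. Each estimator is thereby tied to Brownian increments on a shrinking window.

In this article we give a shorter proof, under conditions no stronger than theirs (Section 2.1). Fix $a\in(0,x_0)$. Given the censored values $X_i\wedge a$, the observations above $a$ are again a random sample from a decreasing density. With probability tending to one, $\hat f_n(x_0)$ is a multiple of the Grenander estimator of that subsample. The multiplier fluctuates on the scale $n^{-1/2}$, which is negligible against $n^{-1/3}$. Hence, if $f_0'(x_0)<0$, the estimator $\hat f_n(x_0)$ is asymptotically independent of every convergent statistic of the censored sample. This one fact covers the three unsmoothed estimators and the conditional survival function.

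The smoothed estimator requires a bound on $\hat F_n-\mathbb F_n$. The first such bound [10] was proved by showing that a polygonal interpolant of $\mathbb F_n$ is concave with high probability; see also [1]. The proofs in [6, 5] instead localize the majorant to shrinking windows. That method was adapted in [3] to densities that are not bounded away from zero, and it is the longest argument there. We replace it by the remark that a line lying above $\mathbb F_n$ also lies above $\hat F_n$, applied to a shifted tangent of $F_0$.

Apart from textbook probability, we import only the three marginal limit laws in Proposition 3.1. All three are also inputs to [3], and none concerns joint behaviour. We do not claim to simplify their proofs. No result proved in [3] is used.

Several ingredients are familiar. The conditioning step is the Markov property of the empirical distribution function [16], and its conclusion is a form of mixing in the sense of [15]. Localizing a majorant between contact points is standard [6, 5]; here a fixed window is enough, so Marshall's inequality [13] suffices. The comparison of a smoothed monotone estimator with an ordinary kernel estimator comes from [12, 5] and is also used in [3].

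Section 2 lists the assumptions and the estimators. Section 3 states the results, and Section 4 is a brief discussion. The proofs are in Appendices A and B. Appendix C, which is not needed for the limit theorems, treats the Kiefer–Wolfowitz bound for general cumulative estimators.

## 2. Nonparametric estimators

### 2.1. Assumptions for asymptotic results

Let $\tau:=\inf\{x:f_0(x)=0\}\le\infty$ and fix $x_0\in(0,\tau)$. "Decreasing" means non-increasing, and values and derivatives at $0$ are limits from the right. Condition C1 is assumed throughout.

- **C1** $f_0$ is decreasing and $0<f_0(0)<\infty$.
- **C2** $f_0$ is differentiable at $x_0$ and $f_0'(x_0)<0$.
- **C3** $f_0$ is twice differentiable at $x_0$.
- **C4** For some $k\ge1$, $0<|f_0^{(k)}(0)|<\infty$ and $f_0^{(i)}(0)=0$ for $1\le i<k$.
- **C4′** C4 holds and $f_0^{(k)}$ is bounded.
- **C4″** For some $k\ge2$, $0<|f_0^{(k)}(0)|<\infty$ and $f_0^{(i)}(0)=0$ for $2\le i<k$.
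- **C5** For some $\delta,\kappa>0$, $f_0(u)-f_0(v)\ge\kappa(v-u)$ whenever $0\le u<v\le x_0+2\delta$.

Each condition is implied by the one with the same number in [3]. By (1.1), each can also be read as a condition on $S_0$.

### 2.2. Penalized estimator

For $0<\alpha<X_{(n)}$, let $\gamma$ be the unique positive solution of

$$\gamma=\min_{1\le i\le n}\Big\{1-\frac{\alpha i/n}{\alpha+\gamma X_{(i)}}\Big\}.$$

The penalized estimator $\hat f_n^P(x)$ of [18] is the Grenander estimator of the transformed sample $\alpha+\gamma X_1,\dots,\alpha+\gamma X_n$, evaluated at $\alpha+\gamma x$. In particular,

$$\hat f_n^P(0)=\max_{t\ge0}\frac{\mathbb F_n(t)}{\alpha+\gamma t},\qquad \gamma=1-\alpha\hat f_n^P(0). \tag{2.1}$$

Put $\hat S_n^P(x):=\hat f_n^P(x)/\hat f_n^P(0)$.

### 2.3. Histogram and local Grenander estimators

For $b_n\downarrow0$, let $\hat f_n^H(0):=\mathbb F_n(b_n)/b_n$ and $\hat f_n^N(0):=\hat f_n(b_n)$. For $J\in\{H,N\}$ and $x>0$, put $\hat f_n^J(x):=\hat f_n(x)$ and $\hat S_n^J(x):=1\wedge\{\hat f_n(x)/\hat f_n^J(0)\}$.

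### 2.4. Smoothed Grenander estimator

Let $K$ be a symmetric probability density on $[-1,1]$ with a bounded derivative. Following [4], let $K_0(y):=(\phi+\psi y)K(y)$, with the constants chosen so that $\int_{-1}^0K_0(y)\,dy=1$ and $\int_{-1}^0yK_0(y)\,dy=0$. For small $h$, the smoothed estimator at the two points that concern us is

$$\hat f^S_{n,h}(x_0)=\int_{x_0-h}^{x_0+h}\frac1hK\Big(\frac{x_0-u}{h}\Big)\,d\hat F_n(u),\qquad 
\hat f^S_{n,h}(0)=\int_0^h\frac1hK_0\Big(-\frac uh\Big)\,d\hat F_n(u).$$

Put $\hat S_n^S(x_0):=1\wedge\{\hat f^S_{n,h_1}(x_0)/\hat f^S_{n,h_2}(0)\}$.

## 3. Asymptotic distributions

### 3.1. Preliminaries

Let $W$ be a standard Brownian motion on $[0,\infty)$. Let $\mathbb Y$ be the location of the maximum of a two-sided standard Brownian motion minus $t^2$; its law is symmetric. Define

$$\sigma(x):=|4\mu S_0(x)S_0'(x)|^{1/3},\qquad \mathbb Y_0:=\sigma(x_0)\mathbb Y,$$

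so that $f_0(0)\mathbb Y_0=|4f_0(x_0)f_0'(x_0)|^{1/3}\mathbb Y$. For a process $Z$ on $[0,\infty)$, let $D_R[Z(t)](s)$ be the right derivative at $s$ of its LCM. Under C4, set

$$\lambda:=\frac{|f_0^{(k)}(0)|}{(k+1)!},\qquad B:=\Big\{\frac{f_0(0)}{\lambda^2}\Big\}^{1/(2k+1)}.$$

**Proposition 3.1 (known marginal laws).**

(a) *([14]; see also [17, Example 3.2.14].) Let $\hat g_m$ be the Grenander estimator from $m$ observations with a decreasing density $g$ on $[0,\infty)$. If $z>0$, $g(z)>0$ and $g'(z)<0$, then*

$$m^{1/3}\{\hat g_m(z)-g(z)\}\xrightarrow{d}|4g(z)g'(z)|^{1/3}\mathbb Y.$$

(b) *([18, Theorem 4].) Under C4, if $\alpha=cn^{-(k+1)/(2k+1)}$ with $c>0$, then*

$$n^{k/(2k+1)}\{\hat f_n^P(0)-f_0(0)\}\xrightarrow{d}T^P:=\sup_{t>0}\frac{W(t)-c-\lambda f_0(0)^kt^{k+1}}{t}.$$

(c) *([11, Theorem 3.1(ii)], centred at $f_0(0)$.) Under C4′, if $b_n=cn^{-1/(2k+1)}$ with $c>0$, then*

$$n^{k/(2k+1)}\{\hat f_n^N(0)-f_0(0)\}\xrightarrow{d}T^N:=\{f_0(0)/B\}^{1/2}D_R[W(t)-t^{k+1}](c/B).$$

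We also let $T^H$ be a normal variable with mean $-\lambda c^k$ and variance $f_0(0)/c$.

### 3.2. A local Kiefer–Wolfowitz-type result

Write $\ell_n:=(\log n)/n$. The following finite-sample bound contains Theorem 3.4 of [3].

**Theorem 3.2.** *Assume C5 and let $M:=\max\{f_0(0),1/\delta\}$. For each $n\ge3$, with probability at least $1-2n^{-2}$,*

$$\sup_{x\in[0,x_0+\delta]}|\hat F_n(x)-\mathbb F_n(x)|\le3(M^2/\kappa)^{1/3}\ell_n^{2/3}+10\ell_n.$$

*In particular, the supremum is $O(\ell_n^{2/3})$ almost surely.*

### 3.3. Asymptotic independence

We say that a sequence of statistics $T_n$ is *determined below $a$* if $T_n=T_n'+o_p(1)$, where $T_n'$ is a measurable function of $(X_1\wedge a,\dots,X_n\wedge a)$.

**Theorem 3.3.** *Assume C2 and let $0<a<x_0$. If $T_n$ is determined below $a$ and $T_n\xrightarrow{d}T$, then*

$$\big(T_n,\ n^{1/3}\{\hat f_n(x_0)-f_0(x_0)\}\big)\xrightarrow{d}\big(T,\ f_0(0)\mathbb Y_0\big),$$

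*where $T$ and $\mathbb Y_0$ are independent.*

### 3.4. Penalized, histogram and local Grenander estimators

The next two statements are Theorems 3.5–3.7 and Corollaries 3.1–3.3 of [3].

**Theorem 3.4.** *Assume C2 and C4, let $c>0$, and consider one of the following cases:*

(a) *$J=P$ and $\alpha=cn^{-(k+1)/(2k+1)}$;*

(b) *$J=H$ and $b_n=cn^{-1/(2k+1)}$;*

(c) *$J=N$, $b_n=cn^{-1/(2k+1)}$, and C4′ holds.*

*Then, with $T^J$ and $\mathbb Y_0$ independent,*

$$\Big(n^{k/(2k+1)}\{\hat f_n^J(0)-f_0(0)\},\ n^{1/3}\{\hat f_n^J(x_0)-f_0(x_0)\}\Big)\xrightarrow{d}\big(T^J,\ f_0(0)\mathbb Y_0\big).$$

**Corollary 3.1.** *In each case of Theorem 3.4,*

$$n^{1/3}\{\hat S_n^J(x_0)-S_0(x_0)\}\xrightarrow{d}\begin{cases}\mathbb Y_0-\mu S_0(x_0)T^J,&k=1;\\ \mathbb Y_0,&k>1.\end{cases}$$

**Remark 1.** For $J=N$ and $k=1$, Corollary 3.3 of [3] prints a plus sign before the boundary term. This is a misprint: the decomposition in its proof has the minus sign, as does (B.2) below.

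### 3.5. Smoothed Grenander estimator

For $c_1,c_2>0$, let $Z_1\sim N(m_1,v_1)$ and $Z_2\sim N(m_2,v_2)$ be independent, where

$$m_1:=\frac{c_1^2}{2}f_0''(x_0)\int_{-1}^1y^2K(y)\,dy,\qquad v_1:=\frac{f_0(x_0)}{c_1}\int_{-1}^1K^2(y)\,dy,$$

$$m_2:=\frac{(-c_2)^k}{k!}f_0^{(k)}(0)\int_{-1}^0y^kK_0(y)\,dy,\qquad v_2:=\frac{f_0(0)}{c_2}\int_{-1}^0K_0^2(y)\,dy.$$

The next two statements are Theorem 3.8 and Corollary 3.4 of [3].

**Theorem 3.5.** *Assume C3, C4″ and C5. If $h_1=c_1n^{-1/5}$ and $h_2=c_2n^{-1/(2k+1)}$, then*

$$\Big(n^{2/5}\{\hat f^S_{n,h_1}(x_0)-f_0(x_0)\},\ n^{k/(2k+1)}\{\hat f^S_{n,h_2}(0)-f_0(0)\}\Big)\xrightarrow{d}(Z_1,Z_2).$$

**Corollary 3.2.** *Under the conditions of Theorem 3.5,*

$$n^{2/5}\{\hat S_n^S(x_0)-S_0(x_0)\}\xrightarrow{d}\begin{cases}\mu Z_1-\mu S_0(x_0)Z_2,&k=2;\\ \mu Z_1,&k>2.\end{cases}$$

### 3.6. Conditional survival function

The probability of surviving beyond $x_0$, given survival beyond $y_0<x_0$, is $S_0(x_0)/S_0(y_0)$. The last statement is Theorem 3.9 of [3].

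**Theorem 3.6.** *Let $0<y_0<x_0$, and assume C2 at both $x_0$ and $y_0$. With independent copies $\mathbb Y_1,\mathbb Y_2$ of $\mathbb Y$,*

$$n^{1/3}\Big\{\frac{\hat f_n(x_0)}{\hat f_n(y_0)}-\frac{S_0(x_0)}{S_0(y_0)}\Big\}\xrightarrow{d}\frac{\sigma(x_0)}{S_0(y_0)}\mathbb Y_1+\frac{S_0(x_0)\sigma(y_0)}{S_0(y_0)^2}\mathbb Y_2.$$

## 4. Discussion

Theorem 3.3 makes no reference to the rate or the limit law of the boundary estimator. To treat a new estimator of $f_0(0)$, one needs only its marginal limit and the fact that its normalized error is determined below some $a<x_0$. Under C4, the proof of Theorem 3.4 gives the latter fact for $\hat f_n^H(0)$ and $\hat f_n^N(0)$ with any $b_n\to0$ and any normalization. Other tuning sequences for these two estimators therefore need no new independence argument.

Condition C2 is used in two ways. It makes $\hat f_n(x_0)$ depend only on the observations above $a$, and it gives a rate slower than $n^{1/2}$. The argument does not cover points in a flat region of $f_0$.

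## Appendix A: A local Kiefer–Wolfowitz-type result

**Lemma A.1.** *Let $F$ be a primitive of a decreasing function $f$ on an interval $I$. Let $x\in I$, and suppose that $|f(u)-f(x)|\ge\kappa|u-x|$ for all $u\in I$ with $|u-x|\le\delta$. If $G:I\to\mathbb R$ satisfies*

$$(G-F)(t)-(G-F)(x)\le\omega(|t-x|\wedge\delta)\qquad\text{for all }t\in I,$$

*for a bounded function $\omega$, then the LCM $\hat G$ of $G$ satisfies*

$$0\le\hat G(x)-G(x)\le\eta:=\sup_{0\le r\le\delta}\{\omega(r)-\kappa r^2/2\}.$$

*Proof.* Let $t\in I$ and $r:=|t-x|\wedge\delta$. Since $f$ is decreasing,

$$F(t)-F(x)-f(x)(t-x)=\int_x^t\{f(u)-f(x)\}\,du\le-\kappa r^2/2.$$

Adding the hypothesis on $G-F$ gives $G(t)\le G(x)+f(x)(t-x)+\eta$. The right side is affine in $t$, so it also bounds $\hat G(t)$. Take $t=x$. ∎

The next lemma is a standard bound on empirical increments.

**Lemma A.2.** *For $n\ge3$, with probability at least $1-2n^{-2}$, for all $s,t\ge0$,*

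$$|(\mathbb F_n-F_0)(t)-(\mathbb F_n-F_0)(s)|\le3\{\ell_n|F_0(t)-F_0(s)|\}^{1/2}+10\ell_n.$$

*Proof.* Replacing $X_i$ by $F_0(X_i)$, we may take the sample to be uniform on $[0,1]$. By Bernstein's inequality [2, Theorem 2.10], the empirical mass of a fixed interval of length $p$ differs from $p$ by more than $\sqrt{2pz/n}+z/n$ with probability at most $2e^{-z}$. Take $z=4\log n$. With probability at least $1-2n^{-2}$, the deviation is then at most $\sqrt{8p\ell_n}+4\ell_n$ for each of the at most $n^2$ grid intervals $(i/n,j/n]$.

Any interval $(s,t]$ of length $p$ lies between two grid intervals, the inner one possibly empty, whose lengths are within $2/n$ of $p$. As $1/n\le\ell_n$, its deviation is at most

$$\sqrt{8(p+2/n)\ell_n}+4\ell_n+2/n\le3\sqrt{p\ell_n}+10\ell_n.\qquad∎$$

*Proof of Theorem 3.2.* We have $|F_0(t)-F_0(x)|\le\min\{f_0(0)|t-x|,1\}\le M(|t-x|\wedge\delta)$. On the event of Lemma A.2, Lemma A.1 therefore applies at every $x\in[0,x_0+\delta]$, with $G=\mathbb F_n$ and

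$$\omega(r)=A\sqrt r+10\ell_n,\qquad A:=3\sqrt{M\ell_n}.$$

The bound follows from

$$\sup_{r\ge0}\{A\sqrt r-\kappa r^2/2\}=\tfrac34A^{4/3}(2\kappa)^{-1/3}\le3(M^2/\kappa)^{1/3}\ell_n^{2/3}.$$

The Borel–Cantelli lemma gives the almost sure statement. ∎

## Appendix B: Proofs for Sections 3.3–3.6

We abbreviate "with probability tending to one" to w.h.p.

### B.1. Proofs for Section 3.3

Call $\xi$ a *contact point* if $\hat F_n(\xi)=\mathbb F_n(\xi)$. The contact points include $0$, every $t\ge X_{(n)}$, and every vertex of the polygon $\hat F_n$. For an interval $I$, let $\hat F_n^I$ be the LCM of the restriction of $\mathbb F_n$ to $I$, and let $\hat f_n^I$ be its left derivative.

**Lemma B.1.**

(i) *$\hat F_n^I=\hat F_n$ between any two contact points in $I$.*

(ii) *If $F_0$ is not affine on $[u,v]$, then w.h.p. $\hat f_n=\hat f_n^{[0,v]}$ on $(0,u]$ and $\hat f_n=\hat f_n^{[u,\infty)}$ on $[v,\infty)$.*

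*Proof.* (i) On $I$ we have $\mathbb F_n\le\hat F_n^I\le\hat F_n$, with equality at contact points. Between neighbouring contact points, $\hat F_n$ is affine and $\hat F_n^I$ is concave. This gives $\hat F_n^I\ge\hat F_n$ there.

(ii) Let $\varepsilon_n:=\|\mathbb F_n-F_0\|_\infty$, which tends to $0$ almost surely. Since $F_0+\varepsilon_n$ is concave, we have Marshall's inequality $F_0-\varepsilon_n\le\hat F_n\le F_0+\varepsilon_n$. Hence w.h.p. $\hat F_n$ is not affine on $[u,v]$, and so it has a vertex in $(u,v)$. Apply (i) on each side of that vertex. ∎

*Proof of Theorem 3.3.* By Slutsky's lemma, we may assume that $T_n$ is a function of the censored sample $(X_i\wedge a)_{i\le n}$. Let

$$p:=1-F_0(a)>0,\qquad N:=\#\{i:X_i\ge a\},\qquad g(t):=f_0(a+t)/p\quad(t\ge0),\qquad z:=x_0-a.$$

We may generate the data as follows. First draw the censored sample, which determines $T_n$ and $N$. Independently, draw an i.i.d. sequence $E_1,E_2,\dots$ with density $g$. Then give the $j$th censored observation the value $a+E_j$.

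Let $\hat g_m$ be the Grenander estimator of $E_1,\dots,E_m$. Put $V_m:=m^{1/3}\{\hat g_m(z)-g(z)\}$ and $V_0:=0$. By Proposition 3.1(a),

$$V_m\xrightarrow{d}V:=p^{-2/3}f_0(0)\mathbb Y_0.$$

For bounded continuous $\varphi$ and $\chi$, set $e(m):=\mathbb E\chi(V_m)$, so that $e(m)\to\mathbb E\chi(V)$. The sequence $(V_m)$ is independent of $(T_n,N)$, and $N\to\infty$ in probability. Therefore

$$\mathbb E\{\varphi(T_n)\chi(V_N)\}=\mathbb E\{\varphi(T_n)e(N)\}\longrightarrow\mathbb E\varphi(T)\,\mathbb E\chi(V). \tag{B.1}$$

Thus $(T_n,V_N)\xrightarrow{d}(T,V)$ with independent components.

It remains to express $\hat f_n(x_0)$ through $V_N$. The function $t\mapsto\mathbb F_n(a+t)-\mathbb F_n(a)$ is $N/n$ times the empirical distribution function of $E_1,\dots,E_N$. By C2, $F_0$ is not affine on $[a,x_0]$. So by Lemma B.1(ii), w.h.p.

$$\hat f_n(x_0)=\hat f_n^{[a,\infty)}(x_0)=(N/n)\,\hat g_N(z).$$

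Since $f_0(x_0)=pg(z)$ and $N/n-p=O_p(n^{-1/2})$, w.h.p.

$$n^{1/3}\{\hat f_n(x_0)-f_0(x_0)\}=(N/n)^{2/3}V_N+n^{1/3}(N/n-p)g(z)=p^{2/3}V_N+o_p(1).$$

Together with (B.1), this proves the theorem. ∎

### B.2. Proofs for Section 3.4

*Proof of Theorem 3.4.* We apply Theorem 3.3 with $a:=x_0/2$ and $T_n:=n^{k/(2k+1)}\{\hat f_n^J(0)-f_0(0)\}$. By C4 and monotonicity,

$$F_0(t)=f_0(0)t-\lambda t^{k+1}+o(t^{k+1})\qquad(t\downarrow0).$$

Hence $F_0$ is not affine on $[0,a]$, and $F_0(a)/a<f_0(0)$. Note also that the censored sample almost surely determines $\mathbb F_n$ on $[0,a]$.

(a) Put $q:=\hat f_n^P(0)$. By Proposition 3.1(b), $T_n\xrightarrow{d}T^P$, and so $q\to f_0(0)$ in probability. By (2.1), $0<1-\gamma=\alpha q=o_p(n^{-1/2})$. Since $F_0(t)/t$ is decreasing,

$$\sup_{t\ge a}\frac{\mathbb F_n(t)}{\alpha+\gamma t}\le\frac{F_0(a)+\|\mathbb F_n-F_0\|_\infty}{\gamma a}\xrightarrow{\mathbb P}\frac{F_0(a)}a<f_0(0).$$

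So w.h.p. the maximum in (2.1) is attained at some $\xi<a$. We work on this event.

The statistic $q':=\sup_{t<a}\mathbb F_n(t)/(\alpha+t)$ is a function of the censored sample. From $\gamma(\alpha+t)\le\alpha+\gamma t\le\alpha+t$ we get $\gamma q\le q'\le q$. Thus $q=q'+o_p(n^{-1/2})$, and $T_n$ is determined below $a$.

The line $t\mapsto q(\alpha+\gamma t)$ lies above $\mathbb F_n$ and meets it at $\xi$. Hence $\xi$ is a contact point for the original sample, and $\alpha+\gamma\xi$ is one for the transformed sample. By Lemma B.1(i), applied to both samples, the two majorants to the right of these points differ only by the substitution $t\mapsto\alpha+\gamma t$. Since $x_0>\xi$,

$$\hat f_n^P(x_0)=\hat f_n(x_0)/\gamma=\hat f_n(x_0)+o_p(n^{-1/2}).$$

Theorem 3.3 now gives the claim.

(b) Once $b_n<a$, $T_n$ is a function of the censored sample. The count $n\mathbb F_n(b_n)$ is binomial with variance asymptotic to $nb_nf_0(0)\to\infty$, so it is asymptotically normal. The expansion of $F_0$ gives $\mathbb ET_n\to-\lambda c^k$ and $\operatorname{Var}T_n\to f_0(0)/c$. Hence $T_n\xrightarrow{d}T^H$, and Theorem 3.3 applies.

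(c) By continuity, $F_0$ is not affine on $[u,a]$ for some $u\in(0,a)$. Eventually $b_n<u$, so Lemma B.1(ii) gives $\hat f_n(b_n)=\hat f_n^{[0,a]}(b_n)$ w.h.p. Thus $T_n$ is determined below $a$. It converges to $T^N$ by Proposition 3.1(c), and Theorem 3.3 applies. ∎

*Proof of Corollary 3.1.* For any estimates $\tilde f(x_0)$ and $\tilde f(0)\neq0$,

$$\frac{\tilde f(x_0)}{\tilde f(0)}-S_0(x_0)=\frac{\{\tilde f(x_0)-f_0(x_0)\}-S_0(x_0)\{\tilde f(0)-f_0(0)\}}{\tilde f(0)}. \tag{B.2}$$

Multiply by $n^{1/3}$, and use Theorem 3.4 together with $1/\hat f_n^J(0)\to\mu$ in probability. If $k>1$, then $k/(2k+1)>1/3$ and the boundary term vanishes in the limit. Truncation at $1$ has no effect w.h.p., because $S_0(x_0)<1$. ∎

### B.3. Proofs for Section 3.5

*Proof of Theorem 3.5.* Let $w_1(u):=h_1^{-1}K((x_0-u)/h_1)$ on $(x_0-h_1,x_0+h_1]$ and $w_2(u):=h_2^{-1}K_0(-u/h_2)$ on $(0,h_2]$, both being zero elsewhere. For large $n$, these intervals are disjoint and lie in $[0,x_0+\delta]$. The two estimators are

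$$\int w_j\,d\hat F_n=\int w_j\,dF_0+\int w_j\,d(\mathbb F_n-F_0)+\int w_j\,d(\hat F_n-\mathbb F_n),\qquad j=1,2,$$

and their normalizing factors are $r_j:=(nh_j/c_j)^{1/2}$. We take the three terms in turn.

For the first term, expand $f_0$ to order $2$ at $x_0$ and to order $k$ at $0$. The linear terms integrate to zero, by the symmetry of $K$ and the choice of $K_0$. At $0$, the terms of orders $2,\dots,k-1$ vanish by C4″. Hence

$$r_1\Big\{\int w_1\,dF_0-f_0(x_0)\Big\}\to m_1,\qquad r_2\Big\{\int w_2\,dF_0-f_0(0)\Big\}\to m_2.$$

The second term, multiplied by $r_j$, is the sum of the independent centred variables $r_jn^{-1}\{w_j(X_i)-\mathbb Ew_j(X_i)\}$. These are uniformly $O((nh_j)^{-1/2})=o(1)$. The variance of the sum is

$$(h_j/c_j)\Big\{\int w_j^2\,dF_0+O(1)\Big\}\to v_j.$$

Since $w_1w_2=0$, the covariance of the two sums is

$$-r_1r_2n^{-1}\int w_1\,dF_0\int w_2\,dF_0=O\big(\sqrt{h_1h_2}\big)\to0.$$

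By the Lindeberg–Feller theorem, the two sums converge jointly to independent $N(0,v_1)$ and $N(0,v_2)$ variables.

For the third term, the total variation of $w_j$, including its jumps at the endpoints, is $O(1/h_j)$. Integration by parts and Theorem 3.2 give

$$r_j\int w_j\,d(\hat F_n-\mathbb F_n)=O_p\big(r_j\ell_n^{2/3}/h_j\big)=O_p\big(n^{-1/6}h_j^{-1/2}(\log n)^{2/3}\big).$$

This is $o_p(1)$ because $h_j\ge c_jn^{-1/5}$. ∎

*Proof of Corollary 3.2.* Multiply (B.2) by $n^{2/5}$ and apply Theorem 3.5. If $k>2$, then $k/(2k+1)>2/5$ and the boundary term vanishes in the limit. By C5, $S_0(x_0)<1$, so truncation again has no effect w.h.p. ∎

### B.4. Proof for Section 3.6

*Proof of Theorem 3.6.* Take $a\in(y_0,x_0)$. As $f_0'(y_0)<0$, $F_0$ is not affine on $[y_0,a]$. By Lemma B.1(ii), $T_n:=n^{1/3}\{\hat f_n(y_0)-f_0(y_0)\}$ is determined below $a$. Proposition 3.1(a) and Theorem 3.3 give

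$$n^{1/3}\big(\hat f_n(x_0)-f_0(x_0),\ \hat f_n(y_0)-f_0(y_0)\big)\xrightarrow{d}f_0(0)\big(\sigma(x_0)\mathbb Y_1,\ \sigma(y_0)\mathbb Y_2\big).$$

Apply the delta method to the ratio, and use the symmetry of $\mathbb Y_2$. ∎

## Appendix C: An additional result

Theorem B.3 of [3] is a local Kiefer–Wolfowitz bound in the abstract setting of [5]. Lemma A.1 gives this bound too, and Condition (A3) of those papers is not needed. The statement below includes that theorem on a compact interval. On a half-line it requires the time change $L$ to be bounded.

**Theorem C.1.** *Let $F$ be a primitive of a decreasing function $f$ on an interval $I$, let $I_0\subset I$, and let $L$ map $I$ into a compact interval $\Lambda$. On the set of points of $I$ within distance $\delta>0$ of $I_0$, suppose that $L$ is Lipschitz and that $|f(u)-f(v)|\ge\kappa|u-v|$, with $\kappa>0$. Let $G_n$ be processes on $I$ with*

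$$\sup_I|G_n-F-n^{-1/2}B_n\circ L|=O_p(\epsilon_n).$$

*Suppose that, for some $\theta\in[0,4)$ and $C_1,C_2>0$, the processes $B_n$ on $\Lambda$ satisfy*

$$\mathbb P\Big(\sup_{|s'-s|\le u}|B_n(s')-B_n(s)|>\nu\Big)\le C_1e^{-C_2\nu^2u^{-\theta}}\qquad(s\in\Lambda,\ 0<u\le1,\ \nu>0). \tag{C.1}$$

*Then the LCM $\hat G_n$ of $G_n$ satisfies $\sup_{I_0}|\hat G_n-G_n|=O_p(\epsilon_n+\ell_n^{2/(4-\theta)})$.*

*Proof.* Let $\rho:=\ell_n^{1/(4-\theta)}$, so that $\ell_n^{1/2}\rho^{\theta/2}=\rho^2$. Apply (C.1) with $\nu=Cu^{\theta/2}\sqrt{\log n}$, for every $u=2^{-j}\in[\rho,1]$ and every $s$ in a grid of mesh $\rho$ in $\Lambda$. There are polynomially many such events, each of probability at most $C_1n^{-C_2C^2}$. For large $C$, w.h.p. none of them occurs.

In that case, for a constant $C'$ and all $s,s'\in\Lambda$,

$$n^{-1/2}|B_n(s')-B_n(s)|\le C'\ell_n^{1/2}(|s'-s|+\rho)^{\theta/2}.$$

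Indeed, if $|s'-s|\le1/2$, compare both points with a grid point within $\rho$ of $s$, using the smallest $u=2^{-j}\ge|s'-s|+\rho$. A longer increment is a sum of boundedly many short ones.

Also $|L(t)-L(x)|\le M'(|t-x|\wedge\delta)$ for a constant $M'$ and all $x\in I_0$, $t\in I$. So Lemma A.1 applies at every $x\in I_0$ with

$$\omega(r)=O_p(\epsilon_n)+C''\ell_n^{1/2}(r+\rho)^{\theta/2},$$

where the first term does not depend on $x$ or $r$. Substituting $r=\rho z$ gives the bound

$$O_p(\epsilon_n)+\rho^2\sup_{z\ge0}\{C''(z+1)^{\theta/2}-\kappa z^2/2\}.$$

The supremum is finite because $\theta<4$. ∎
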